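\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\T}{\top}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cR}{\mathcal R}

\begin{document}

\begin{center}
{\Large\bf Sharp Dimension Thresholds for Fisher Scoring\\[3pt] in GLIM with Non-canonical Links}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quotation}
\noindent{\it Abstract:}
We determine how many parameters a generalized linear model with a non-canonical link can have before Fisher scoring ceases to converge. The covariates are Gaussian, and the models include binary regression with the complementary log-log link and gamma and negative binomial regression with the log link. Let $d$ be the dimension, let $\bar w$ be the mean Fisher weight, and suppose that $d\ln n/(n\bar w)\to\tau$. The local convergence factor of scoring tends to $\sqrt{1+2\tau}-1$. Started at the true parameter, the algorithm converges if $\tau<3/2$ and does not converge if $\tau>3/2$, although the log likelihood is strictly concave and its maximizer is consistent. When up to $k$ out of $p$ irrelevant covariates may be added to the true model, as in variable selection, the complementary log-log and gamma models have a second, much earlier threshold at $k\ln(p/k)=\frac12\sqrt{n\bar w}\,\ln n$. Neither transition occurs for the probit link.
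\end{quotation}

\section{Introduction}

Generalized linear models (GLIMs) are routinely fitted by Fisher scoring, also known as iteratively reweighted least squares; see Nelder and Wedderburn (1972) and Green (1984). Scoring is Newton's method with the observed information $H_n$ replaced by the expected information $H_{n1}$. The two matrices agree for a canonical link. For other links they differ by a residual term $H_{n0}=H_{n1}-H_n$.

This term is central to the work of Luo and Chen (2011), who study the extended BIC (EBIC) of Chen and Chen (2008, 2012) for non-canonical links. Their Lemma 1 asserts that $H_{n0}$ is negligible relative to $H_{n1}$, uniformly over the candidate models. They assume that the covariates are bounded and that the model size times the logarithm of the number of covariates is of smaller order than $n^{1/3}$. The same ratio has a second meaning: $H_{n1}^{-1}H_{n0}$ is the Jacobian of the scoring iteration at the maximum likelihood estimate (MLE). It is therefore natural to ask at what model size $H_{n0}$ stops being negligible, and at what size it prevents scoring from computing the likelihoods that the EBIC compares.

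For fixed dimension the answer is classical. The convergence factor of scoring tends to zero with the sample size when the model is correct; see Osborne (1992), and Jennrich (1969) for the stability of the Gauss--Newton method. Failures on particular data sets are also well known, and Marschner (2011) gives examples and a remedy. Meng et al.\ (2025) construct data sets on which gradient descent for logistic regression cycles. In growing dimension, attention has gone to the estimate and not to the algorithm. Sur et al.\ (2019) and Tang and Ye (2020) study the likelihood ratio and the existence of the MLE when $d$ is proportional to $n$. Li and Lu (2026) give sufficient conditions for quadratic likelihood approximations in sparse GLIMs, including the probit model. We know of no earlier work that finds a nonzero limit for the convergence factor of scoring in a correct model, or a dimension at which convergence is lost.

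In this article we obtain both, for Gaussian covariates and a class of models that contains the complementary log-log link used in the simulations of Luo and Chen (2011). For a single model the threshold is
\[
d=\frac32\,\frac{n\bar w}{\ln n}.
\]
The order $n/\ln n$ has a precedent in phase retrieval, where one heavily weighted observation can dominate a weighted sample covariance matrix (Chen and Cand\`es, 2017). That reasoning describes the Hessian at the true parameter and would suggest the constant $1$. The constant $3/2$ arises because the fit moves towards an extreme observation, while the noise in the other observations may push it away. We also find the exact threshold for a whole family of candidate models, which is of order $\sqrt n\ln n$.

The proofs use the leave-one-out method of El Karoui et al.\ (2013), and its application to the iterates of an algorithm as in Ma et al.\ (2020). The difficulty here is that deleting one observation changes its fitted predictor by an amount of order one, and that a single scoring step need not be a contraction. We show that two consecutive steps are a contraction all the way up to the threshold.

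Section 2 states and discusses the main results. Section 3 verifies the conditions for the standard models. The proofs are in the Appendix.

\section{Convergence of Fisher Scoring for GLIM with Non-canonical Links}

Let $(y_i,x_i)$, $i=1,\dots,n$, be i.i.d., with $x_i\in\mathbb R^d$ and $3\le d=d_n<n$. The first component of $x_i$ is $1$. The others are jointly normal with arbitrary mean and arbitrary nonsingular covariance matrix; their coefficients are called slopes. Given $x_i$, the response follows a GLIM with known dispersion and linear predictor $\eta_{0i}=x_i^\T\beta_0$. We assume that $\eta_{0i}\sim N(\alpha,\sigma^2)$, where $\alpha$ and $\sigma>0$ do not depend on $n$.

Let $\ell(y,\eta)$ be the negative log density and $\mu(\eta)$ the mean. Primes denote derivatives in $\eta$. The Fisher weight is $w(\eta)=E_\eta\ell'^2=E_\eta\ell''$, and $\ell'=w\,(\mu-y)/\mu'$. Put $\bar w=Ew(\eta_{0i})$ and
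\[
s_n(\beta)=-\sum_i\ell'(y_i,x_i^\T\beta)x_i,\quad
H_n(\beta)=\sum_i\ell''(y_i,x_i^\T\beta)x_ix_i^\T,\quad
H_{n1}(\beta)=\sum_iw(x_i^\T\beta)x_ix_i^\T .
\]
Fisher scoring is the iteration
\[
\beta^{t+1}=T(\beta^t),\qquad T(\beta)=\beta+H_{n1}(\beta)^{-1}s_n(\beta).
\]
Let $\rho_n(\beta)$ be the spectral radius of $H_{n1}^{-1}H_{n0}=I-H_{n1}^{-1}H_n$ at $\beta$. At the MLE $\hat\beta$ this matrix is the Jacobian of $T$, so $\rho_n(\hat\beta)$ is the local convergence factor. We write $\|v\|_x^2=v^\T E(x_ix_i^\T)v$ and
\[
\tau_n=\frac{d\ln n}{n\bar w}.
\]
The following conditions are used, with $(y,\eta_0)$ a copy of $(y_i,\eta_{0i})$.

\begin{description}
\item[C1] The functions $\ell(y,\cdot)$, $\mu$ and $w$ are real analytic on $\mathbb R$. Moreover $\ell''>0$, $\mu'$ does not vanish, $\mu$ is not affine, and $w$ is bounded and Lipschitz.
\item[C2] $\ell=m+r$, where $r',r'',r'''$ are bounded uniformly in $(y,\eta)$ and
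$|m'''|\le m''\le|m'|\le m$.
\item[C3] $E\exp\{c\,m(y,\eta_0)\}<\infty$ for every $c\in(0,1)$.
\item[C4] For every $\epsilon\in(0,1)$ and all large $t$, the following event $\cE(t,\epsilon)$ has probability at least $e^{-(1+\epsilon)t}$:
\[
t\le m(y,\eta_0)\le t+1,\qquad|\eta_0|\le3\ln t,
\]
and $m''(y,\eta)\ge(1-\epsilon)m(y,\eta)$ at every $\eta$ with $m(y,\eta)\le t^2$.
\end{description}

Conditions C2--C4 say that the loss of a very unlikely observation grows at most exponentially in $\eta$, and sometimes does grow at that rate. Section 3 shows that C1--C4 hold for the three models named in the abstract.

\begin{theorem}\label{rate}
Assume C1--C4. There is $c_0>0$, depending only on the GLIM, $\alpha$ and $\sigma$, such that the following holds when $d\le c_0n$ and $\tau_n\to\tau\in[0,\infty]$. The MLE exists with probability tending to one, and:
\begin{itemize}
\item[(1)] If $\tau<\infty$, then in probability
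\[
\rho_n(\beta_0)\to\tau,\qquad\rho_n(\hat\beta)\to\sqrt{1+2\tau}-1 .
\]
At both points, all eigenvalues of $H_{n1}^{-1}H_n$ are at least $1-o_p(1)$.
\item[(2)] If $\tau=\infty$, then $\rho_n(\hat\beta)\to\infty$ in probability.
\end{itemize}
\end{theorem}

The limit of $\rho_n(\hat\beta)$ crosses $1$ at $\tau=3/2$. Local stability alone does not show that the iteration reaches the MLE from a statistically accurate starting value. The next theorem shows that it does.

\begin{theorem}\label{algo}
Under the assumptions of Theorem \ref{rate}, let the starting value $\beta^0$ be independent of the data.
\begin{itemize}
\item[(1)] Let $\tau<3/2$, $\sqrt{2\tau/3}<q<1$, and $\|\beta^0-\beta_0\|_x\le K_0(\ln n)^{-1/2}$ for a constant $K_0$. Then there is a constant $C$ such that, with probability tending to one,
\[
\|\beta^t-\hat\beta\|_x\le Cq^t\|\beta^0-\hat\beta\|_x\quad\text{for all }t\ge0 .
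\]
\item[(2)] Let $\tau>3/2$. If the slopes of $\beta^0$ are not all zero, the probability that $(\beta^t)$ converges tends to zero. Moreover, with probability tending to one, the set of all starting values from which scoring converges has Lebesgue measure zero.
\end{itemize}
\end{theorem}

Both parts apply to $\beta^0=\beta_0$. For $0<\tau<\infty$, the radius $(\ln n)^{-1/2}$ is the order of the error of the MLE itself. Part (2) includes the proportional regime $d/n\to\kappa$ for every sufficiently small $\kappa>0$.

We next turn to variable selection. Let the true model $s_{0n}$ have $p_{0n}$ covariates, and let there be $p_n$ irrelevant ones, all jointly normal with nonsingular covariance matrix. Let $\cA_n$ consist of the models that contain the intercept, $s_{0n}$, and at most $k_n\ge1$ irrelevant covariates. Write $\rho_n(s)$ for the convergence factor at the MLE of model $s$, and put
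\[
\xi_n=\frac{k_n\ln(p_n/k_n)}{\sqrt{n\bar w}\,\ln n}.
\]

\begin{theorem}\label{unif}
Assume C1--C4, $p_{0n}=O(\sqrt n)$ and $p_n/k_n\to\infty$.
\begin{itemize}
\item[(1)] Let $\limsup\xi_n<1/2$. With probability tending to one, every $s\in\cA_n$ has an MLE, and scoring started at the true parameter converges to it. Also $\max_{s\in\cA_n}\rho_n(s)\to0$ in probability.
\item[(2)] Let $\liminf\xi_n>1/2$. Suppose that $m''=m$, and that the irrelevant covariates are independent of each other and of the relevant ones. Then there is $c>0$ such that, with probability tending to one, some $s\in\cA_n$ has an MLE with $\rho_n(s)\ge c\ln n$. In that model scoring fails to converge from the true parameter and from almost every starting value.
\end{itemize}
\end{theorem}

The identity $m''=m$ holds for the complementary log-log and gamma models. If $k_n\asymp n^b$ and $\ln p_n\asymp n^\kappa$ with $\kappa>0$, then in the setting of part (2), $H_{n0}$ is uniformly negligible at the MLEs exactly when $b+\kappa\le1/2$. This may be compared with the condition $b+\kappa<1/3$ of Luo and Chen (2011) for bounded covariates. (We do not rely on their Lemma 1. Its proof bounds a sum of absolute residuals by $O(n^{2/3})$, whereas that sum is in general of order $n$.) If $\kappa>1/2$, adding a single irrelevant covariate to the true model can make scoring fail.

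The thresholds are caused by unbounded curvature, and some non-canonical links avoid them.

\begin{proposition}\label{bounded}
Assume C1, and let $\ell''$ be bounded and uniformly continuous in $\eta$, uniformly in $y$. Consider at most $e^{D_n}$ models that contain the intercept and $s_{0n}$ and have dimension at most $D_n$, where $D_n=o(n)$. Then the conclusions of Theorem \ref{unif}(1) hold for this family.
\end{proposition}

The mechanism behind the constant $3/2$ is easiest to see in the gamma model. We show that the error $u^t$ in the fitted predictor of each observation follows, up to $o(1)$, a scalar recursion
\[
u^{t+1}=g+Me^{-u^t}.
\]
Here $M$ is the curvature of the observation times $d/(n\bar w)$, and $g$ is the prediction error due to the other observations. The pairs $(M,g)$ that occur in the sample reach the boundary of the region $M+g^2/2\le\tau$. The substitution $v=e^{g-u}$ turns the recursion into Euler's iterated exponential $v\mapsto e^{-av}$ with $a=Me^{-g}$. Its fixed point attracts if $a\le e$ and repels if $a>e$ (Knoebel, 1981). The maximum of $a$ over the region equals $e$ when $\tau=3/2$, at $M=1$ and $g=-1$.

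Theorem \ref{rate} also tells how much damping is needed. With step length $\gamma>0$ in place of $1$, the MLE is asymptotically attracting if $\gamma<2/\sqrt{1+2\tau}$ and unstable if $\gamma>2/\sqrt{1+2\tau}$. No fixed step length suffices when $\tau=\infty$.

The results concern the unmodified iteration, and do not affect statements about the EBIC computed from exact maximizers. They do not cover the critical cases $\tau=3/2$ and $\xi_n\to1/2$, or particular data-dependent starting values. The error bounds in Theorems \ref{rate} and \ref{algo} decay only logarithmically, and we make no claim about the numerical accuracy of the thresholds at moderate $n$.

\section{Examples}

\begin{description}
\item[Complementary log-log link.] Here $y\in\{0,1\}$ and $\mu=1-\exp(-e^\eta)$. With $v=e^\eta$ we have $w=v^2/(e^v-1)$, and we take
\[
m=(1-y)e^\eta,\qquad r=-y\ln\mu,\qquad r'=-yv/(e^v-1).
\]
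The function $v/(e^v-1)$ is strictly decreasing, and it and its derivatives in $\eta$ are bounded. This gives C1 and C2, with $m''=m$. Since $P(y=0\mid\eta_0)=\exp(-e^{\eta_0})$, the expectation in C3 is at most $2$. The event $\{y=0,\ t\le e^{\eta_0}\le t+1\}$ has probability $\exp\{-t-O(\ln^2t)\}$, which gives C4. The log-log link follows by symmetry. As $w<0.65$, the threshold lies below $n/\ln n$ for every $\alpha$ and $\sigma$. This is a model size commonly retained after screening (Fan and Lv, 2008).

\item[Gamma response with log link.] With shape $\nu$, take $m=\nu ye^{-\eta}$ and $r=\nu\eta$, up to a function of $y$. Then $w\equiv\nu$ and $m''=m$. The variable $m(y,\eta_0)$ is gamma with shape $\nu$ and scale $1$, and is independent of $\eta_0$. Thus C1--C4 hold, and the threshold is $d=3\nu n/(2\ln n)$.

\item[Negative binomial response with log link.] With size $\nu$ and $\pi=e^\eta/(\nu+e^\eta)$, the density is $\binom{y+\nu-1}{y}\pi^y(1-\pi)^\nu$ and $w=\nu\pi$. Take $m=-y\ln\pi$. Then
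\[
r'=\nu\pi,\quad m'=-y(1-\pi),\quad m''=y\pi(1-\pi),\quad m'''=(1-2\pi)m'',
\]
which gives C1 and C2. For C3, note that
\[
E(e^{cm}\mid\eta_0)=\{(1-\pi)/(1-\pi^{1-c})\}^\nu\le(1-c)^{-\nu}.
\]
For C4, consider the event $t^2\le e^{\eta_0}\le2t^2$, $y=\lceil t/\ln(1/\pi(\eta_0))\rceil$. It has probability $\exp\{-t-O(\ln^2t)\}$, and on it $y\ge t^3/\nu$. Hence $m(y,\eta)\le t^2$ implies $\ln(1/\pi)\le\nu/t$, and so $m''/m\ge\pi^2\ge e^{-2\nu/t}$.

\item[Probit link.] The function $-(\ln\Phi)''$ is positive and continuous, with limits $1$ and $0$ at $-\infty$ and $+\infty$. Proposition \ref{bounded} applies, so the convergence factor tends to zero whenever $d=o(n)$.
\end{description}

\section{Appendix: Technical Proofs}

\subsection{Normal form and basic estimates}

Scoring and $\rho_n$ are invariant under invertible linear changes of the covariates. In every model containing the true one we may therefore take $x_i=(a_i,z_i)$. Here $a_i\in\mathbb R^2$ is a fixed invertible linear image of $(1,\eta_{0i})$ with $E\{w(\eta_{0i})a_ia_i^\T\}=\bar wI_2$. The $z_i$ are i.i.d.\ standard normal vectors, independent of $\cD=(a_j,y_j)_{j\le n}$. The Euclidean norm is then equivalent to $\|\cdot\|_x$, with constants free of $n$. Put
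\[
\lambda=\ln n,\quad N=n\bar w,\quad\delta=\beta-\beta_0,\quad H=H_n/N,\quad J=H_{n1}/N .
\]
Write $\ell_i(u)=\ell(y_i,\eta_{0i}+u)$, and define $m_i$ and $w_i$ in the same way. The matrix with rows $x_j^\T$, $j\in A$, is $X_A$. A subscript $(i)$ means that observation $i$ is deleted from all sums.

Except in Lemma \ref{null}, assertions hold on events whose probability tends to one. The symbol $o(1)$ denotes a scalar, vector or matrix whose Euclidean or operator norm is bounded there by a deterministic null sequence. The bound is uniform over observations, models, iterations and parameters in the stated regions. Constants $c,C>0$ may change from line to line.

By C2 and Gronwall's inequality, $m_i'$ has a constant sign. Also, each of $m_i$, $|m_i'|$ and $m_i''$ changes by a factor of at most $e^{|u|}$ when its argument is shifted by $u$. In particular,
\begin{equation}\label{shift}
|\ell_i''(u)-\ell_i''(0)|\le\{m_i(0)+C\}(e^{|u|}-1).
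\end{equation}
Union bounds give $\max_i\|a_i\|^2\le C\lambda$ and, under C3, $\max_im_i(0)\le2\lambda$.

\begin{lemma}\label{basic}
Consider at most $e^D$ models of dimension at most $D$, where $\lambda\le D\le n$. Let $c_1,\dots,c_n\ge0$ be given functions of $\cD$. In all the models simultaneously:
\begin{itemize}
\item[(1)] $\|X_A\|^2\le C\{D+|A|\ln(en/|A|)\}$ for every nonempty $A$, and hence $\|X\|^2\le Cn$;
\item[(2)] $\|\sum_j\ell_j'(0)x_j\|^2\le CnD$;
\item[(3)] $\|\sum_jc_jx_jx_j^\T-\operatorname{diag}(\sum_jc_ja_ja_j^\T,\ \sum_jc_jI)\|\le C\sqrt{nD}\max_jc_j$.
\end{itemize}
\end{lemma}

\begin{proof}
These are standard net arguments; see Vershynin (2018, Chapter 4). For a unit vector $v$ we have $E\exp\{c(x_j^\T v)^2\}\le2$, so $P(\|X_Av\|^2>t)\le2^{|A|}e^{-ct}$. A union bound over a $1/2$-net of size $5^D$, the models and the sets $A$ gives (1).

In (2), the $a$-block has mean zero and is $O_p(\sqrt n)$. Given $\cD$, the $z$-block is normal with covariance $\sum_j\ell_j'(0)^2I=N\{1+o(1)\}I$, and a chi-square tail bound applies.

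For (3), condition on $\cD$. Apply Bernstein's inequality on a $1/4$-net to the $zz$-block. Each of the two rows of the $az$-block is normal with covariance at most $Cn\max_jc_j^2\,I$. For large $C$, the failure probability in each model is at most $e^{-2D}$.
\end{proof}

\subsection{The convergence factor}

Suppose that $\tau_n\to\tau<\infty$. We rescale by
\[
e_i=\sqrt{\lambda/N}\,x_i,\qquad\theta=\sqrt{N/\lambda}\,\delta,\qquad\psi_i=\ell_i/\lambda,\qquad R=\sqrt N/\lambda .
\]
Let $\mathsf E$ be the matrix with rows $e_i^\T$, and let $\Psi(\theta)=\sum_j\psi_j(e_j^\T\theta)$. Then $\nabla^2\Psi=H$, $J=\lambda^{-1}\sum_jw_je_je_j^\T$, and scoring is $T(\theta)=\theta-J(\theta)^{-1}\nabla\Psi(\theta)$. Define
\[
b=-\nabla\Psi(0),\qquad g_i=e_i^\T b_{(i)},\qquad M_i=\tau m_i/\lambda,\qquad S=\{j:m_j(0)>\lambda^{1/4}\},
\]
and the convex set $\cR_K=\{\theta:\|\theta\|\le KR,\ \|\mathsf E\theta\|_\infty\le K\}$. On bounded intervals, the first three derivatives of $\psi_i$ are uniformly bounded. Those of $\tau\psi_i$ and $M_i$ differ by $O(1/\lambda)$.

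Suppose that a random vector $v$ is a function of $\cD$, $(z_j)_{j\ne i}$ and the starting value. Then $|e_i^\T v|\le\sqrt{\lambda/N}(\|a_i\|+|\zeta|)\|v\|$ with $\zeta$ standard normal. Hence, simultaneously for any given $n^3$ such pairs $(i,v)$,
\begin{equation}\label{indep}
|e_i^\T v|\le C\|v\|/R .
\end{equation}

\begin{lemma}\label{hess}
Fix $K$.
\begin{itemize}
\item[(1)] $|S|=o(R^2)$, and for every $i$ the Gram matrix of $\{e_j:j\in S\cup\{i\}\}$ is $\tau I+o(1)$.
\item[(2)] If $\|\theta\|\le KR$ and $|c_j|\le K|e_j^\T\theta|$ for all $j$, then
$\|\lambda^{-1}\sum_jc_je_je_j^\T\|\le C\lambda^{-0.3}(1+\max_j|c_j|)$.
\item[(3)] If $\|\theta\|\le KR$, then $J(\theta)=I+o(1)$ and $H(\theta)\succeq\{1-o(1)\}I$.
\item[(4)] If $\theta\in\cR_K$, then
\[
H(\theta)=I+\sum_{j\in S}\psi_j''(e_j^\T\theta)e_je_j^\T+o(1),\qquad\nabla\Psi(\theta)=\theta-b+o(R).
\]
\end{itemize}
Parts (3) and (4) also hold with observation $i$ deleted, with $S\setminus\{i\}$ and $b_{(i)}$ in place of $S$ and $b$.
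\end{lemma}

\begin{proof}
We use Lemma \ref{basic} with $D=\max(d,\lambda)\le Cn/\lambda$.

(1) By C3 and Markov's inequality, $|S|\le n'=n\exp(-\lambda^{1/4}/3)$. The set $S$ depends only on $\cD$. Given $\cD$, the Gram matrix of $\{z_j:j\in S\cup\{i\}\}$ is within $C(\sqrt{dn'}+n')$ of $(d-2)I$, except with probability $2e^{-n'}$. The Gram matrix of the corresponding $a_j$ has norm at most $C\lambda n'$. Multiply by $\lambda/N$ and take a union bound over $i$.

(2) We have $\sum_jc_j^2\le Cn/\lambda$, so $A=\{j:|c_j|>\lambda^{-0.3}\}$ has at most $Cn\lambda^{-0.4}$ elements. Lemma \ref{basic}(1) gives $\|X_A\|^2\le Cn\lambda^{-0.3}$. Bound the sums over $A$ and over its complement separately.

(3) and (4). Lemma \ref{basic}(3) and the law of large numbers give $J(0)=I+o(1)$ and
\[
\lambda^{-1}\sum_{j\notin S}\ell_j''(0)e_je_j^\T=I+o(1),
\]
because $\lambda^{1/4}\sqrt{D/n}\to0$ and $E\{\ell_j''(0)(1+\|a_j\|^2)1_{j\in S}\}\to0$. Let $u_j=e_j^\T\theta$. We have $|w_j(u_j)-w_j(0)|\le C\min(|u_j|,1)$. For $j\notin S$, (\ref{shift}) and $\ell''>0$ give
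\[
\ell_j''(u_j)\ge\ell_j''(0)-C\lambda^{1/4}\min(|u_j|,1).
\]
If $\theta\in\cR_K$, then also $|\ell_j''(u_j)-\ell_j''(0)|\le C\lambda^{1/4}|u_j|$ for $j\notin S$. Since $1/4<0.3$, part (2) proves the assertions about $J$ and $H$. Integrating $H$ from $0$ to $\theta$ gives
\[
\nabla\Psi(\theta)=\theta-b+\sum_{j\in S}\{\psi_j'(u_j)-\psi_j'(0)\}e_j+o(R).
\]
By (1), the sum has norm $O(|S|^{1/2})=o(R)$. Finally, deleting one observation changes $J$, and the part of $H$ indexed by $j\notin S$ with $|u_j|\le\max(K,1)$, by $O(\lambda^{-3/4})$. So the same bounds apply after deletion.
\end{proof}

\begin{lemma}\label{extreme}
We have $\|b\|=\{\sqrt\tau+o(1)\}R$, $\|b-b_{(i)}\|\le C$, and
\begin{equation}\label{region}
\max_i\{M_i(0)+g_i^2/2\}\le\tau+o(1).
\end{equation}
If $c>0$, $c+c^2/2<\tau$ and $\epsilon>0$, then some $i\in S$ satisfies
\[
M_i(0)=c+o(1),\qquad M_i''(0)\ge(1-\epsilon)c,\qquad g_i=c\,\sign(M_i')+o(1).
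\]
\end{lemma}

\begin{proof}
The $a$-block of $b$ is $O_p(\lambda^{-1/2})$. Given $\cD$, the $z$-block is normal with covariance $\{1+o(1)\}\lambda^{-1}I_{d-2}$. This gives the norm of $b$. Also $b-b_{(i)}=-\psi_i'(0)e_i$ is bounded.

Let $\zeta_i$ be the component of $z_i$ along the $z$-block of $b_{(i)}$. It is standard normal and independent of $\cD$. Since $\max_i|\zeta_i|\le C\sqrt\lambda$, we have $g_i=\sqrt{\tau/\lambda}\,\zeta_i+o(1)$. By C3, $m_i(0)+\zeta_i^2/2$ has exponential moments of every order less than one. Its maximum over $i$ is therefore at most $\{1+o(1)\}\lambda$, which proves (\ref{region}).

For the last assertion, decrease $\epsilon$ so that $(c+c^2/2)/\tau+3\epsilon<1$. By C4, the event $\cE(c\lambda/\tau,\epsilon)$ has probability at least $n^{-c/\tau-\epsilon}$. Let $G$ consist of the first $\lfloor n^{1-c/\tau-2\epsilon}\rfloor$ observations for which it occurs. Then $G$ depends only on $\cD$, $G\subset S$, and every $i\in G$ has the first two properties.

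Let $b_{(G)}$ be $b$ with all of $G$ deleted. By Lemma \ref{hess}(1), $\|b_{(i)}-b_{(G)}\|\le C|G|^{1/2}=o(R)$ for $i\in G$. So (\ref{indep}) gives
\[
g_i=e_i^\T b_{(G)}+o(1)=\sqrt{\tau/\lambda}\,\zeta_i'+o(1),\qquad i\in G,
\]
where the $\zeta_i'$ are i.i.d.\ standard normal given $\cD$ and $(z_j)_{j\notin G}$. Each $\zeta_i'$ lies within $1$ of $c\,\sign(M_i')\sqrt{\lambda/\tau}$ with probability $n^{-c^2/(2\tau)+o(1)}$. The product of this probability and $|G|$ tends to infinity.
\end{proof}

\begin{proof}[Proof of Theorem \ref{rate}(1)]
By Lemmas \ref{hess}(3) and \ref{extreme}, the radial derivatives of $\Psi$ and of every $\Psi_{(i)}$ are positive on the sphere of radius $(\sqrt\tau+1)R$. These strictly convex functions thus have minimizers $\hat\theta$ and $\hat\theta_{(i)}$ inside it. Put $\hat u_i=e_i^\T\hat\theta$ and $\tilde u_i=e_i^\T\hat\theta_{(i)}$. By (\ref{indep}), $|\tilde u_i|\le C$. Subtracting the two score equations gives
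\begin{equation}\label{loo}
\hat\theta-\hat\theta_{(i)}=-\psi_i'(\hat u_i)\bar H_{(i)}^{-1}e_i,
\end{equation}
where $\bar H_{(i)}\succeq I/2$ is the average of $H_{(i)}$ over the segment between the minimizers.

It follows that $\tilde u_i-\hat u_i$ has the sign of $\psi_i'(\hat u_i)$. By convexity, $|\psi_i'(\hat u_i)|\le|\psi_i'(\tilde u_i)|\le C$. Hence $\|\hat\theta-\hat\theta_{(i)}\|\le C$ and $|\hat u_i|\le C$. So $\hat\theta$ and all the $\hat\theta_{(i)}$ lie in $\cR_K$ for a fixed $K$.

Lemma \ref{hess}(4) now gives $\hat\theta_{(i)}=b_{(i)}+o(R)$, and (\ref{indep}) gives $\tilde u_i=g_i+o(1)$. Parts (1) and (4) of that lemma give $\bar H_{(i)}e_i=e_i+o(1)$. Multiplying (\ref{loo}) by $e_i^\T$, we obtain
\begin{equation}\label{fixed}
\hat u_i=g_i-M_i'(\hat u_i)+o(1).
\end{equation}
Lemma \ref{hess} also yields the lower bound on the eigenvalues, and
\[
\rho_n(\beta_0)=\max_{i\in S}M_i''(0)+o(1),\qquad\rho_n(\hat\beta)=\max_{i\in S}M_i''(\hat u_i)+o(1).
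\]
The first maximum is at most $\tau+o(1)$ by (\ref{region}). It is at least $(1-\epsilon)^2\tau$ by C4 with $t=(1-\epsilon)\lambda$. Thus $\rho_n(\beta_0)\to\tau$.

By (\ref{fixed}), $\hat u_i$ minimizes $M_i(u)+(u-\tilde g_i)^2/2$ for some $\tilde g_i=g_i+o(1)$. Comparing with $u=0$, and using C2 and (\ref{region}), we get
\[
M_i''(\hat u_i)+\tfrac12M_i''(\hat u_i)^2\le M_i(\hat u_i)+\tfrac12M_i'(\hat u_i)^2\le M_i(0)+\tfrac12\tilde g_i^2\le\tau+o(1).
\]
Therefore $\rho_n(\hat\beta)\le\sqrt{1+2\tau}-1+o(1)$.

Conversely, let $0<c<\sqrt{1+2\tau}-1$ and take $i$ from Lemma \ref{extreme}. The function $u+M_i'(u)-g_i$ has slope at least one. It is $o(1)$ at $\hat u_i$, and its absolute value at $0$ is at most $\epsilon c+o(1)$. Hence $|\hat u_i|\le\epsilon c+o(1)$ and $M_i''(\hat u_i)\ge(1-\epsilon)ce^{-\epsilon c}-o(1)$. Let $\epsilon\downarrow0$ and $c\uparrow\sqrt{1+2\tau}-1$.
\end{proof}

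\begin{proof}[Proof of Theorem \ref{rate}(2)]
We use the coordinate $\delta$, and Lemma \ref{basic} with $D=d$. For small $c_0$ we have $X^\T X\succeq c_1nI$. We can then fix $\epsilon_0>0$, decreasing $c_0$ if necessary, so that $\|X_A\|^2\le c_1n/2$ whenever $|A|\le3\epsilon_0n$.

For a large constant $U$ and every $\|\delta\|\le1$, at most $\epsilon_0n$ indices have $|x_j^\T\delta|>U$. For a small constant $c_2>0$, at most $\epsilon_0n$ indices have $\min_{|u|\le U}\ell_j''(u)<c_2$. Discarding both sets and observation $i$ shows that $H(\delta)\succeq H_{(i)}(\delta)\succeq cI$ on the unit ball.

Put $h=d/N$. By Lemma \ref{basic}, the scores at $\delta=0$, with or without observation $i$, have norm at most $CN\sqrt h$. So for small $c_0$ the minimizers $\hat\delta$ and $\hat\delta_{(i)}$ exist and have norm at most $C\sqrt h<1$. Decreasing $c_0$ does not affect these constants, and we may assume $h\le1$.

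Fix a large constant $L$ and put $t=L/h$, so that $L\le t=o(\lambda)$. The constants below do not depend on $L$. By C4, some observation satisfies $\cE(t,1/2)$; let $i$ be the first. This choice depends only on $\cD$. Hence $d/2\le\|x_i\|^2\le2d$, and $\tilde u=x_i^\T\hat\delta_{(i)}$ satisfies
\[
|\tilde u|\le C\sqrt h\,(\ln t+|\zeta|)
\]
with $\zeta$ standard normal. Choose $c_0$ so that $C\sqrt h\le1/8$ here. For large $L$, on the event $|\zeta|\le\ln L$ we have $|\tilde u|\le\frac12\ln L$. Thus $\sqrt L/h\le m_i(\tilde u)\le2t\sqrt L$.

As in (\ref{loo}), $\hat u=x_i^\T\hat\delta$ satisfies $\hat u-\tilde u=-\chi\ell_i'(\hat u)$ with $0\le\chi\le Ch$. Put $V=hm_i(\hat u)$. Then $|\hat u-\tilde u|\le C(V+1)$, so $V\ge\sqrt Le^{-C(V+1)}$. This gives $V\ge c\ln L$.

If $m_i(\hat u)>m_i(\tilde u)$, then $\ell_i'(\hat u)$ and $m_i'$ have opposite signs, so $|\ell_i'(\hat u)|\le\sup|r'|$ and $|\hat u-\tilde u|\le C$. In either case $m_i(\hat u)\le Ct\sqrt L\le t^2$. The definition of $\cE(t,1/2)$ then gives $h\ell_i''(\hat u)\ge V/2-C$. Since $\|H_{n1}\|\le Cn$,
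\[
1+\rho_n(\hat\beta)\ge\frac{x_i^\T H_n(\hat\beta)x_i}{x_i^\T H_{n1}(\hat\beta)x_i}\ge ch\,\ell_i''(\hat u)\ge c\ln L-C .
\]
This holds with probability at least $P(|\zeta|\le\ln L)-o(1)$, and $L$ is arbitrary.
\end{proof}

\subsection{The iteration}

\begin{lemma}\label{scalar}
Let $M$ satisfy $|M'''|\le M''\le|M'|\le M$ on $\mathbb R$, and let $M(0)+g^2/2\le\tau'<3/2$. Then $f(u)=g-M'(u)$ satisfies $0\le(f\circ f)'\le2\tau'/3$ on $\mathbb R$.
\end{lemma}

\begin{proof}
By reflection we may assume $M'\le0$. Put $v=f(u)\ge g$. Then
\[
0\le(f\circ f)'(u)=M''(u)M''(v)\le(v-g)M''(v).
\]
Define $\varphi(v)=e^v$ for $v\le0$ and $\varphi(v)=2v+e^{-v}$ for $v\ge0$. We claim that $M(0)\ge\varphi(v)M''(v)$. For $v\le0$ this follows from $M''(v)\le M(v)\le e^{-v}M(0)$. For $v\ge0$,
\[
M(0)=M(v)+v|M'(v)|+\int_0^vsM''(s)\,ds\ge M''(v)\Big(1+v+\int_0^vse^{s-v}ds\Big)=M''(v)\varphi(v).
\]
Also $g^2<3$ and $M(0)\le\tau'-g^2/2\le(2\tau'/3)(3-g^2)/2$. It remains to show that
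\[
Q:=(v-g)(3-g^2)/2\le\varphi(v).
\]
Note that $(3-g^2)/2\le2+g$. If $v\le0$, then $Q\le e^{v-g-1}e^{1+g}=e^v$. If $0\le v\le2$, then
\[
Q\le(v-g)(2+g)\le1+v+v^2/4\le\varphi(v).
\]
The last step holds because $(e^{-v}-1+v)/v^2=\int_0^1(1-s)e^{-sv}ds$ is decreasing and exceeds $1/4$ at $v=2$. If $v\ge2$, then $-g(3-g^2)/2\le1$ gives $Q\le3v/2+1\le2v$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{algo}(1)]
Put $f_j(u)=g_j-M_j'(u)$. Let $M_j[u,v]$ be the average of $M_j''$ between $u$ and $v$, so that $f_j(u)-f_j(v)=-M_j[u,v](u-v)$. The product $M_j[f_j(u),f_j(v)]\,M_j[u,v]$ is a difference quotient of $f_j\circ f_j$. By Lemma \ref{scalar} and (\ref{region}), for bounded $u$ and $v$,
\begin{equation}\label{two}
u'=f_j(u)+o(1),\ \ v'=f_j(v)+o(1)\quad\Longrightarrow\quad M_j[u',v']\,M_j[u,v]\le2\tau/3+o(1).
\end{equation}

Let $\theta^t$ be the iterates. Let $\theta^t_{(i)}$ be the iterates from the same start with observation $i$ deleted; these do not involve $z_i$. Put $u^t=\mathsf E\theta^t$ and $\Delta_i^t=\theta^t-\theta^t_{(i)}$. By (\ref{indep}), $\theta^0\in\cR_{K'}$ for a constant $K'\ge2$. Let $K=2+2e^{K'}$. We prove by induction that, for $t\le n$,
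\begin{equation}\label{ind}
\theta^t\in\cR_K\qquad\text{and}\qquad\max_i\|\Delta_i^t\|\le5e^K .
\end{equation}
This is clear for $t=0$. Assume it up to time $t$. Since $\|e_j\|\le2$, the deleted iterates up to time $t$ lie in $\cR_{K''}$ for a fixed $K''$. The estimates below hold at every time up to $t$, with error bounds that do not depend on $t$.

{\it Step 1: one step of the iteration.} Lemma \ref{hess} gives $\theta^{t+1}=b+o(R)$ and $\theta^{t+1}_{(i)}=b_{(i)}+o(R)$. Thus $\|\theta^{t+1}\|\le KR$ and, by (\ref{indep}),
\begin{equation}\label{cav}
e_i^\T\theta^{t+1}_{(i)}=g_i+o(1).
\end{equation}
Let $\phi=\theta^{t+1}-\theta^t$, and let $\bar H_{(i)}$ be the average of $H_{(i)}$ between $\theta^t_{(i)}$ and $\theta^t$. Subtracting the two scoring equations gives
\[
J_{(i)}(\theta^t_{(i)})(\Delta_i^{t+1}-\Delta_i^t)=-\bar H_{(i)}\Delta_i^t-\psi_i'(u_i^t)e_i+\{J_{(i)}(\theta^t_{(i)})-J(\theta^t)\}\phi .
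\]
The last term equals
\[
-\Big\{\lambda^{-1}\sum_{j\ne i}\kappa_j(e_j^\T\phi)e_je_j^\T\Big\}\Delta_i^t-\lambda^{-1}w_i(u_i^t)(e_i^\T\phi)e_i,
\]
where the $\kappa_j$ are difference quotients of $w$, and so are bounded. By Lemma \ref{hess}(2), its norm is $o(1)(1+\|u^{t+1}\|_\infty)$. Together with (\ref{cav}), this yields $\|u^{t+1}\|_\infty\le C+o(1)\|u^{t+1}\|_\infty$. So $\|u^{t+1}\|_\infty$ is bounded, and the term is $o(1)$. By Lemma \ref{hess}(3) and (4),
\begin{equation}\label{rec}
\Delta_i^{t+1}=-\sum_{j\in S\setminus\{i\}}\bar\psi_j''\,(e_j^\T\Delta_i^t)e_j-\psi_i'(u_i^t)e_i+o(1),
\end{equation}
where $\bar\psi_j''$ is the average of $\psi_j''$ between $u_j^t$ and $u_j^t-e_j^\T\Delta_i^t$.

{\it Step 2: the fitted predictors.} Multiply (\ref{rec}) by $e_i^\T$, and use Lemma \ref{hess}(1) and (\ref{cav}). This gives
\begin{equation}\label{dyn}
u_i^{t+1}=f_i(u_i^t)+o(1).
\end{equation}
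Suppose that $M_i'\le0$; the other case is symmetric. By (\ref{region}), $|g_i|<\sqrt3$ and $M_i(0)<3/2$. Hence (\ref{dyn}) shows that $u_i^1,\dots,u_i^{t+1}\ge-2$. Then $|M_i'(u_i^t)|\le M_i(-K')\le2e^{K'}$, and so $u_i^{t+1}\le K$. Thus $\theta^{t+1}\in\cR_K$.

{\it Step 3: the effect of deletion.} Fix $i$ and put $v^t=(e_j^\T\Delta_i^t)_{j\in S\setminus\{i\}}$. By (\ref{rec}) and Lemma \ref{hess}(1),
\[
v^{t+1}=-\operatorname{diag}\big(M_j[u_j^t,u_j^t-v_j^t]\big)v^t+o(1),
\]
with the error measured in Euclidean norm. Together with (\ref{dyn}), this gives $u_j^{t+1}-v_j^{t+1}=f_j(u_j^t-v_j^t)+o(1)$. So (\ref{two}) applies to consecutive steps, and
\[
\|v^{t+1}\|\le q^2\|v^{t-1}\|+o(1)\qquad(t\ge1).
\]
Since $v^0=0$, $v^1=o(1)$ and $q<1$, we get $v^t=o(1)$ uniformly in $t$. Now (\ref{rec}) and $m_i(0)\le2\lambda$ give $\|\Delta_i^{t+1}\|\le4e^K+o(1)$. This completes the proof of (\ref{ind}).

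{\it Step 4: convergence.} Let $\bar H$ be the average of $H$ between $\hat\theta$ and $\theta^t$. By Lemma \ref{hess},
\begin{equation}\label{err}
\theta^{t+1}-\hat\theta=\{I-J(\theta^t)^{-1}\bar H\}(\theta^t-\hat\theta)=-\{Q_t+o(1)\}(\theta^t-\hat\theta).
\end{equation}
Here $Q_t=\sum_{j\in S}c_j^te_je_j^\T$, and $c_j^t$ is the average of $\psi_j''$ between $\hat u_j$ and $u_j^t$. By Lemma \ref{hess}(1), (\ref{fixed}), (\ref{dyn}) and (\ref{two}), we have $\|Q_t\|\le C$ and
\[
\|Q_{t+1}Q_t\|\le\max_jM_j[u_j^{t+1},\hat u_j]\,M_j[u_j^t,\hat u_j]+o(1)\le2\tau/3+o(1).
\]
This proves the stated bound for $t\le n$, and in particular $\|\theta^n-\hat\theta\|=o(1)$.

Finally, $\sqrt{1+2\tau}-1\le\sqrt{2\tau/3}<q$. For a small fixed $\epsilon$, (\ref{err}) holds throughout the ball $\|\theta-\hat\theta\|\le\epsilon$, with a matrix of norm at most $e^{2\epsilon}(\sqrt{1+2\tau}-1)+o(1)\le q$. So the iterates remain in this ball after time $n$, and the bound holds for all $t$.
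\end{proof}

The next proof follows the scheme used for saddle points by Lee et al.\ (2016). We give it in full because the Jacobian of $T$ at the MLE may be singular.

\begin{lemma}\label{null}
Assume C1. Almost surely on the event that $\hat\beta$ exists and $\rho_n(\hat\beta)>1$, the starting values from which scoring converges form a Lebesgue null set. Any fixed starting value whose slopes are not all zero lies outside this set, almost surely on the same event.
\end{lemma}

\begin{proof}
We use the original coordinates. Given the responses, the nonconstant columns of $X$ have a density. So we may fix the responses and argue for Lebesgue almost every $X$.

First consider the design matrix of a one-way layout with $d$ groups. For it, $T$ acts separately on the predictor of each group, by $\eta\mapsto\eta+(\bar y-\mu)/\mu'$, where $\bar y$ is the group mean. The derivative $(\mu-\bar y)\mu''/\mu'^2$ is not identically zero. Hence the Jacobian $T'$ is nonsingular at some $\beta^*$. The function $X\mapsto\{\det H_{n1}(\beta^*)\}^{2d}\det T'(\beta^*)$ is thus real analytic and not identically zero. So for almost every $X$, the analytic function $\det T'$ vanishes only on a null set. Preimages of null sets under $T$ are then null.

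Fix such an $X$ with $\rho_n(\hat\beta)>1$. Use the inner product defined by $H_{n1}(\hat\beta)$, for which $T'(\hat\beta)$ is self-adjoint. Let $U\ne\{0\}$ be spanned by the eigenvectors whose eigenvalues exceed $1$ in modulus, and let $V=U^\perp$. Let $1+5\epsilon$ be the smallest of these moduli. Choose a closed ball around $\hat\beta$ on which $\|T'-T'(\hat\beta)\|\le\epsilon$. Let $\Gamma$ be the closed set of points whose orbits never leave this ball.

Suppose that the difference $D$ of two points of $\Gamma$ satisfies $\|D_U\|>\|D_V\|$. After one step, its $U$-component has norm at least $(1+3\epsilon)\|D_U\|$ and its $V$-component has norm at most $(1+2\epsilon)\|D_U\|$. The inequality therefore persists and the difference grows geometrically, which is impossible. So $\Gamma$ meets each translate of $U$ in at most one point, and is null by Fubini's theorem. The limit of a convergent orbit solves the score equation and so equals $\hat\beta$. Every such orbit thus starts in the null set $\bigcup_tT^{-t}\Gamma$.

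For the last assertion, let $\mathcal N_\beta$ be the set of $X$ for which $\rho_n(\hat\beta)>1$ and scoring converges from $\beta$. By Fubini's theorem, $\mathcal N_\beta$ is null for almost every $\beta$. If $\beta$ and $\beta'$ both have a nonzero slope, then $\beta'=A\beta$ for an invertible $A$ that fixes the first basis vector. By invariance, $X\in\mathcal N_{\beta'}$ if and only if $XA\in\mathcal N_\beta$. Hence all these sets are null.
\end{proof}

\begin{proof}[Proof of Theorem \ref{algo}(2)]
By Theorem \ref{rate}, $P\{\rho_n(\hat\beta)>1\}\to1$. Apply Lemma \ref{null} conditionally on $\beta^0$.
\end{proof}

\subsection{Families of models}

We return to the coordinate $\delta$. In each model put $\delta_1=-N^{-1}\sum_j\ell_j'(0)x_j$ and
\[
z_i^*=-\sum_{j\ne i}\ell_j'(0)z_j\Big/\Big\{\sum_{j\ne i}\ell_j'(0)^2\Big\}^{1/2}.
\]
Given $\cD$, the vectors $z_i$ and $z_i^*$ are independent and standard normal. The $a$-block of $\sqrt N\delta_1$ is $O_p(1)$ and is the same in every model. Its $z$-block is
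\begin{equation}\label{zblock}
\{1+o(1)\}z_i^*-\ell_i'(0)z_i/\sqrt N,\qquad\text{where }|\ell_i'(0)|\le C\lambda .
\end{equation}

\begin{lemma}\label{fam}
Let $B\asymp\sqrt n\,\lambda$, and consider $e^{O(B)}$ models of dimension $O(B)$. Fix $K$ and $0<\omega<1/2$. For $\|\delta\|\le K\sqrt{B/N}$, put $u=X\delta$ and $A=\{j:|u_j|>\omega\lambda\}$. Then $|A|\le CB/\lambda^2$, $\|X_A\|^2\le CB$, $J(\delta)=I+o(1)$ and
\begin{equation}\label{trunc}
N^{-1}\sum_{j\notin A}\ell_j''(tu_j)x_jx_j^\T=I+o(1),\qquad0\le t\le1 .
\end{equation}
Every model has an MLE, and $\|\hat\delta\|\le\{1+o(1)\}\|\delta_1\|\le C\sqrt{B/N}$.
\end{lemma}

\begin{proof}
Use Lemma \ref{basic} with $D=CB$. Since $\|u\|^2\le CB$, the bounds on $|A|$ and $\|X_A\|$ follow. Part (3) of that lemma gives $H(0)=I+o(1)$ and $J(0)=I+o(1)$. Removing the indices in $A$ changes $H(0)$, $J(0)$ and $J(\delta)$ by $O(\lambda B/N)=o(1)$.

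Put $\epsilon=(1/2-\omega)/4$. By (\ref{shift}), the weights $\ell_j''(tu_j)$ and $w_j(u_j)$ differ from their values at $0$ by at most $C\lambda(e^{|u_j|}-1)$. The indices with $|u_j|\le n^{-\epsilon}$ therefore contribute an error $O(\lambda n^{-\epsilon})$. There are at most $CBn^{2\epsilon}$ other indices. By Lemma \ref{basic}(1), those among them that lie outside $A$ contribute at most
\[
CN^{-1}\lambda n^\omega\cdot\lambda Bn^{2\epsilon}=o(1).
\]
This proves (\ref{trunc}) and the assertion on $J$. Consequently $H\succeq\{1-o(1)\}I$ on the ball. Lemma \ref{basic}(2) bounds $\|\delta_1\|$, and taking $K$ large gives the assertion on the MLE.
\end{proof}

\begin{proof}[Proof of Theorem \ref{unif}]
(1) Fix $\xi$ with $\limsup\xi_n<\xi<1/2$, and put $B=\xi\sqrt N\lambda$. For large $n$ there are at most $(ep_n/k_n)^{k_n}\le e^B$ models, and their dimensions are $o(B)$. We apply the bound $P(\chi_f^2\ge f+2\sqrt{fx}+2x)\le e^{-x}$ of Laurent and Massart (2000) to $\|z_i\|^2+\|z_i^*\|^2$, with $x=B+2\lambda$. Together with (\ref{zblock}), it shows that for all $i$ and all models,
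\[
\|x_i\|^2+N\|\delta_1\|^2\le\{2+o(1)\}B,\qquad\text{so that}\qquad\|x_i\|\,\|\delta_1\|\le\{\xi+o(1)\}\lambda .
\]
Choose $\epsilon>0$ with $\omega=(1+2\epsilon)\xi<1/2$. On the ball $\|\delta\|\le\|\delta_1\|+\epsilon\sqrt{B/N}$ we have $\max_i|x_i^\T\delta|\le\omega\lambda$. By Lemma \ref{fam}, the ball contains $\hat\delta$, and both $H$ and $J$ equal $I+o(1)$ on it. Thus $\rho_n(s)=o(1)$. As in (\ref{err}), $\|T(\delta)-\hat\delta\|\le o(1)\|\delta-\hat\delta\|$ on the ball. So $T$ maps the ball into itself, and the iteration from $0$ converges.

(2) Choose $\xi>1/2$ and $\epsilon\in(0,1)$ with $\xi/(1-\epsilon)<\liminf\xi_n$. Put
\[
B=\xi\sqrt N\lambda,\qquad k'=\Big\lceil\frac{B}{(1-\epsilon)\ln(p_n/k_n)}\Big\rceil,\qquad\Lambda^2=\frac B{k'},\qquad p'=\big\lceil k'e^{\Lambda^2/(1-\epsilon)}\big\rceil .
\]
Then $k'\le k_n$, $p'\le p_n$ and $\Lambda\to\infty$. There are $e^{O(B)}$ models that use exactly $k'$ of the first $p'$ irrelevant covariates, so Lemma \ref{fam} applies to them. After standardization, these covariates are themselves coordinates of $z$.

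Let $i$ be the first index with $m_i(0)\ge1$, and let $\varsigma=\sign(m_i')$. Call covariate $l$ suitable if $\varsigma z_{il}\ge\Lambda$ and $z^*_{il}\ge\Lambda$. Given $\cD$, these events are independent, each with probability $\exp[-\{1+o(1)\}\Lambda^2]$. The expected number of suitable covariates among the first $p'$, divided by $k'$, tends to infinity. So we may form a model $s$ with $k'$ of them.

In this model $B\le\|x_i\|^2\le CB$. The coordinates of the true model contribute $O_p\{(p_{0n}+\lambda)/\sqrt N\}=O_p(1)$ to $x_i^\T\delta_1$. Therefore (\ref{zblock}) gives
\begin{equation}\label{push}
\varsigma x_i^\T\delta_1\ge\{\xi-o(1)\}\lambda .
\end{equation}

Let $\hat u=X\hat\delta$, $A=\{j:|\hat u_j|>\lambda/4\}$ and $\varrho=\|H(\hat\delta)\|$. The score equation is
\[
\delta_1=N^{-1}\sum_j\{\ell_j'(\hat u_j)-\ell_j'(0)\}x_j .
\]
By (\ref{trunc}), the indices outside $A$ contribute $\hat\delta+o(\sqrt{B/N})$. Since $m''=m$, C2 forces $|m'|=m''$, and so $\ell_j'(\hat u_j)-\ell_j'(0)=\pm\ell_j''(\hat u_j)+O(\lambda)$. The $O(\lambda)$ terms with $j\in A$ contribute at most $C\lambda|A|^{1/2}\|X_A\|/N\le CB/N$. By the Cauchy--Schwarz inequality and the definition of $A$,
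\[
\Big\|N^{-1}\sum_{j\in A}\pm\ell_j''(\hat u_j)x_j\Big\|^2\le\frac\varrho N\sum_{j\in A}\ell_j''(\hat u_j)\le\frac{16\varrho}{\lambda^2}\,\hat\delta^\T H(\hat\delta)\hat\delta\le\frac{16\varrho^2}{\lambda^2}\|\hat\delta\|^2 .
\]
Hence $\|\hat\delta-\delta_1\|\le\{C\varrho/\lambda+o(1)\}\sqrt{B/N}$. By (\ref{push}), $\varsigma\hat u_i\ge\{\xi-o(1)\}\lambda-C\varrho$. Since $m_i(u)=m_i(0)e^{\varsigma u}$, we conclude that
\[
\varrho\ge\ell_i''(\hat u_i)\|x_i\|^2/N\ge n^{\xi-1/2-o(1)}e^{-C\varrho}-o(1).
\]
As $\xi>1/2$, this forces $\varrho\ge c\lambda$. Because $J(\hat\delta)=I+o(1)$, the same is true of $\rho_n(s)$, with a smaller $c$. Finally, apply Lemma \ref{null} to each of the finitely many models considered.
\end{proof}

\begin{proof}[Proof of Proposition \ref{bounded}]
Use Lemma \ref{basic} with $D=\max(D_n,\lambda)$. In all the models, $H(0)$ and $J(0)$ equal $I+o(1)$, and $\|\delta_1\|\le\epsilon_n/2$ with $\epsilon_n=C\sqrt{D/n}\to0$. If $\|\delta\|\le\epsilon_n$, then $A=\{j:|x_j^\T\delta|>\sqrt{\epsilon_n}\}$ has at most $C\epsilon_nn$ elements, so $\|X_A\|^2=o(n)$. The weights $\ell_j''$ and $w_j$ are bounded on $A$ and change by $o(1)$ outside $A$. Thus $H$ and $J$ equal $I+o(1)$ on this ball. The proof ends as for Theorem \ref{unif}(1).
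\end{proof}

\section*{References}
{\small
\begin{description}\setlength{\itemsep}{0pt}
\item Chen, J. and Chen, Z. (2008). Extended Bayesian information criteria for model selection with large model spaces. {\it Biometrika} {\bf 95}, 759--771.
\item Chen, J. and Chen, Z. (2012). Extended BIC for small-$n$-large-$P$ sparse GLM. {\it Statist. Sinica} {\bf 22}, 555--574.
\item Chen, Y. and Cand\`es, E. J. (2017). Solving random quadratic systems of equations is nearly as easy as solving linear systems. {\it Comm. Pure Appl. Math.} {\bf 70}, 822--883.
\item El Karoui, N., Bean, D., Bickel, P. J., Lim, C. and Yu, B. (2013). On robust regression with high-dimensional predictors. {\it Proc. Natl. Acad. Sci. USA} {\bf 110}, 14557--14562.
\item Fan, J. and Lv, J. (2008). Sure independence screening for ultrahigh dimensional feature space. {\it J. R. Statist. Soc. B} {\bf 70}, 849--911.
\item Green, P. J. (1984). Iteratively reweighted least squares for maximum likelihood estimation, and some robust and resistant alternatives. {\it J. R. Statist. Soc. B} {\bf 46}, 149--192.
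\item Jennrich, R. I. (1969). Asymptotic properties of non-linear least squares estimators. {\it Ann. Math. Statist.} {\bf 40}, 633--643.
\item Knoebel, R. A. (1981). Exponentials reiterated. {\it Amer. Math. Monthly} {\bf 88}, 235--252.
\item Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. {\it Ann. Statist.} {\bf 28}, 1302--1338.
\item Lee, J. D., Simchowitz, M., Jordan, M. I. and Recht, B. (2016). Gradient descent only converges to minimizers. {\it Proc. 29th Conference on Learning Theory}, 1246--1257.
\item Li, H. and Lu, X. (2026). Bernstein--von Mises theorem for sparse generalized linear models. arXiv:2605.27137.
\item Luo, S. and Chen, Z. (2011). Selection consistency of EBIC for GLIM with non-canonical links and diverging number of parameters. arXiv:1112.2815.
\item Ma, C., Wang, K., Chi, Y. and Chen, Y. (2020). Implicit regularization in nonconvex statistical estimation. {\it Found. Comput. Math.} {\bf 20}, 451--632.
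\item Marschner, I. C. (2011). glm2: Fitting generalized linear models with convergence problems. {\it The R Journal} {\bf 3}(2), 12--15.
\item Meng, S. Y., Goujaud, B., Orvieto, A. and De Sa, C. (2025). Gradient descent on logistic regression: do large step-sizes work with data on the sphere? arXiv:2507.11228.
\item Nelder, J. A. and Wedderburn, R. W. M. (1972). Generalized linear models. {\it J. R. Statist. Soc. A} {\bf 135}, 370--384.
\item Osborne, M. R. (1992). Fisher's method of scoring. {\it Int. Statist. Rev.} {\bf 60}, 99--117.
\item Sur, P., Chen, Y. and Cand\`es, E. J. (2019). The likelihood ratio test in high-dimensional logistic regression is asymptotically a rescaled chi-square. {\it Probab. Theory Related Fields} {\bf 175}, 487--558.
\item Tang, W. and Ye, Y. (2020). The existence of maximum likelihood estimate in high-dimensional binary response generalized linear models. {\it Electron. J. Statist.} {\bf 14}; arXiv:1908.06208.
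\item Vershynin, R. (2018). {\it High-Dimensional Probability}. Cambridge University Press.
\end{description}}

\end{document}
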